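# Near-Optimal Error for Federated Submodular Maximization under Pure and Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study monotone submodular maximization when $l$ clients hold the data and everything they send to an untrusted server must be differentially private. For selecting $k$ of $m$ items, the known $(1-\frac1e)$-approximation loses an additive term of order $k^{3/2}\sqrt{lm}/\varepsilon$ to privacy. We reduce this term to $O(\sqrt{lmk\log(1/\delta)}/\varepsilon)$ for every matroid constraint. Under pure differential privacy, we obtain error $O((\sqrt{lmk}+m\log^2 m)/\varepsilon)$ at every fixed factor below $1-\frac1e$. Neither bound depends on how many tuples the clients hold. We also prove a lower bound against fully interactive protocols with as few as two clients. When $\delta$ is zero or polynomially small, these results determine the optimal error up to $O(\log^2 m)$, and up to a constant in two broad regimes. For cardinality constraints, $O(\log^2 m)$ rounds suffice at a polylogarithmic cost in error.

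**CCS CONCEPTS:** Theory of computation → Approximation algorithms analysis; Security and privacy → Privacy-preserving protocols.

**KEYWORDS:** submodular maximization, federated computation, differential privacy, lower bounds

## 1 INTRODUCTION

In federated computation, several data owners solve a common task without pooling their records. Many such tasks are instances of *submodular maximization*. For example, a group of hospitals may wish to choose $k$ clinic sites that serve as many patients as possible, although no hospital may reveal where its patients live.

The work [1] formulated this problem under *client-level differential privacy* (DP), in which each client's messages must protect every tuple it holds. For $n$ tuples and sampling rate $\gamma$, its main theorem gives the algorithm FDP-Greedy the guarantee

$$\mathbb E[f_D(\tilde S)]\ge\Big(1-\frac1e\Big)\mathtt{OPT}-O\Big(\frac{k^{3/2}}{\gamma}\Big(\sqrt{n\log m}+\frac{\sqrt{lm}}{\varepsilon}\Big)\Big).$$

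The first error term comes from subsampling. The second comes from advanced composition over $mk$ queries and suppresses the dependence on $\delta>0$. For $\delta=0$, basic composition raises it to order $k^2m\sqrt l/\varepsilon$. With a trusted curator, in contrast, the error is about $k\log m/\varepsilon$ [15, 16]. We ask how much of this gap is unavoidable.

**Our Results.** The answer is governed by

$$B=\min\Big\{n,\ \frac{\sqrt{lmk\Lambda}}{\varepsilon}\Big\},\qquad \Lambda=\max\Big\{1,\ \min\Big\{\ln\frac1\delta,\ \frac m{lk}\Big\}\Big\},\tag{1}$$

where $\ln(1/0)=\infty$. Fix an approximation factor $0<\alpha<1-\frac1e$. Under the conditions of Theorem 5.1, the optimal additive error is the minimum of $n$ and the following quantity, where $\tilde\Theta$ hides a factor $O(\log^2m)$.

| Regime | Optimal additive error |
|---|---|
| $lk\ln(1/\delta)\le m$ | $\Theta(\sqrt{lmk\ln(1/\delta)}/\varepsilon)$, also at $\alpha=1-\frac1e$ |
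| $lk\le m<lk\ln(1/\delta)$ | $\tilde\Theta(m/\varepsilon)$ |
| $m<lk$ | $\tilde\Theta(\sqrt{lmk}/\varepsilon)$, tight up to a constant if $lk\ge m\ln^4m$ |

In the last two regimes, pure DP is essentially as accurate as approximate DP. The paper makes three contributions.

- We give an algorithm for matroid constraints that improves the privacy term of [1] by a factor $k$ when $\delta>0$. For $\delta=0$, a random-threshold mechanism replaces $k^2m\sqrt l$ by $\sqrt{lmk}+m\log^2m$, at an arbitrarily small constant loss in the approximation factor. (Sections 4.1 and 4.2)
- We give a variant for cardinality constraints that uses $O(\log^2m)$ rounds, where FDP-Greedy uses $k$. (Section 4.3)
- We prove that error $\Omega(B)$ is necessary whenever $l>1/\alpha$, and that this threshold on $l$ is sharp. (Section 5)

## 2 RELATED WORK

**Submodular Maximization.** The factor $1-\frac1e$ is attainable under cardinality [21] and matroid [9] constraints. Our main algorithm uses the non-oblivious potential of Filmus and Ward [14], in the continuous form of Zhang et al. [27]. Its square-root and logarithmic regularizers come from semi-bandit learning [4, 26]. Our low-round variant adapts the multiplicative look-ahead steps of Ene, Nguyen, and Vladu [13].

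**Differentially Private Submodular Optimization.** Gupta et al. [16] exploited the fact that a tuple's successive marginal gains sum to at most one, and we use it too. Chaturvedi et al. [10] treated matroids. Ghazi et al. [15] obtained error $O(k\log m/\varepsilon)$ under pure DP at any fixed factor below $1-\frac1e$. These algorithms need a trusted curator. Rafiey [22] studied federated continuous greedy with secure aggregation, without a DP guarantee. We know of no published bound that improves on [1] in its model.

**Federated Analytics with Differential Privacy.** The model is also called multiparty DP [17]. McGregor et al. [19] related it to information complexity. Selection is essentially our case $k=1$, and lower bounds for it are known when each client holds one tuple [12, 25] and for Gaussian aggregation queries [3]. Our lower bound allows many tuples per client, any $k$, and arbitrary mechanisms. It combines the Hellinger method for set disjointness [5, 6, 18], the arcsine prior of fingerprinting codes [8, 24], and the duplication argument of Steinke and Ullman [23]. The random thresholds in our pure mechanism are inspired by precision sampling [2].

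## 3 PRELIMINARIES

**Submodular Maximization.** The ground set $V$ has $m\ge2$ items. Each tuple $x$ defines a monotone submodular function $f_x:2^V\to[0,1]$ with $f_x(\emptyset)=0$, and $f_D=\sum_{x\in D}f_x$. The feasible sets form a public matroid $\mathcal I$ of rank $k$ with polytope $\mathcal P$. We discard items that lie in no feasible set. Let $S^*$ be an optimal set, $\mathtt{OPT}=f_D(S^*)$, and $M=f_D(V)$. Then $\mathtt{OPT}\le M\le m\,\mathtt{OPT}$.

The multilinear extension is $F(y)=\mathbb E f_D(R)$, where $R\sim y$ contains each item $v$ independently with probability $y_v$. Monotonicity and submodularity give

$$\mathtt{OPT}-F(y)\le\sum_{v\in S^*}(1-y_v)\,\partial_vF(y).\tag{2}$$

Swap rounding [11] converts any $y\in\mathcal P$, without access to $f_D$, into a set $S\in\mathcal I$ with $\mathbb Ef_D(S)\ge F(y)$. In particular, $F\le\mathtt{OPT}$ on $\mathcal P$.

**Federated Submodular Maximization.** Client $j$ holds a part $D_j$ of $D$. Each message depends only on the sender's data, its private randomness, and earlier messages. The server sees all messages and outputs $\tilde S\in\mathcal I$. A protocol has *factor $\alpha$ and error $E$* if $\mathbb Ef_D(\tilde S)\ge\alpha\,\mathtt{OPT}-E$ for every $D$.

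**Differential Privacy.** Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/e$.

**Definition 3.1.** Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$. A protocol is *$(\varepsilon,\delta)$-DP* if its transcript laws are $(\varepsilon,\delta)$-close whenever one tuple of one client is replaced.

We use basic composition, group privacy, and the following result of [7]. Answering $T$ adaptive queries of $\ell_2$-sensitivity $\Delta$ with $\mathcal N(0,s^2)$ noise in each coordinate is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, where $\rho=T\Delta^2/(2s^2)$.

The letter $C$ denotes an absolute constant that may change between occurrences. We treat real arithmetic and the server's convex programs as exact.

## 4 OUR ALGORITHMS

Section 4.1 describes how clients answer queries. Sections 4.2 and 4.3 give two ways for the server to choose them.

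### 4.1 Answering Unit Queries

FDP-Greedy pays for each marginal gain separately. We group marginal gains so that each group has constant $\ell_1$-sensitivity.

**Definition 4.1.** A *unit query* consists of a set $R\subseteq V$ and a public rule that assigns to each tuple $x$ a vector $q_x\in\mathbb R_{\ge0}^R$ with $\sum_vq_x(v)\le f_x(V)$. We write $q_j=\sum_{x\in D_j}q_x$ and $q=\sum_jq_j$.

**Algorithm Description.** Algorithm 1 answers $T\ge4$ adaptive unit queries. Put $\beta=\ln(lT)$. There are two modes:

- *Gaussian mode*, with $\sigma=\sqrt{l\ln(1/\delta)}/\varepsilon$ and $h_0=0$.
- *Pure mode*, with $\sigma=\sqrt l/\varepsilon$ and $h_0=18\beta^2/\varepsilon$.

In pure mode, a client compares its answers with a random threshold. The comparison is softened in proportion to the threshold, so large thresholds use little privacy budget. The total cost is then a harmonic sum. For a scale $h>0$, define

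$$p(u)=\tfrac12e^{-\beta\min\{1,\max\{0,2-u\}\}},\qquad p_0=p(0)=\tfrac1{2lT},\qquad \chi=\int_0^\infty\big(p(1/s)-p_0\big)\,ds,$$

$$\phi=\frac{p-p_0}{\chi},\qquad r(a)=h\int_0^1\phi\Big(\frac a{h\omega}\Big)d\omega.$$

> **Algorithm 1: Private answers to unit queries**
>
> 1. Each client sends $f_{D_j}(V)+\mathrm{Lap}(3/\varepsilon)$. Let $\hat M$ be the sum and $h=h_0+2|\hat M|/T$.
> 2. On query $t$, client $j$ sends one number for each $v\in R$, using independent noise.
>    - *Gaussian mode.* Send $\big(q_j(v)+\mathcal N(0,32T\ln(1/\delta)/\varepsilon^2)\big)/T$.
>    - *Pure mode.* Draw and publish one uniform $\omega\in(0,T]$.
>      - If $\omega\le1$, and this is the client's $i$-th such draw, send $r(q_j(v))+\mathrm{Lap}(6i(i+1)/\varepsilon)$.
>      - If $\omega>1$, add $1/\omega$ to a counter that starts at zero. If the counter exceeds $3\beta$, abort the protocol with output $\emptyset$. Otherwise draw a bit $A_v$ with mean $p(q_j(v)/(h\omega))$ and send $h(A_v-p_0)/\chi$.
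> 3. The server sums the messages for item $v$ to obtain $Y_t(v)$.

**Theoretical Analysis.** The *ideal run* is the execution that ignores the abort rule.

**Lemma 4.2.**

*(a) Algorithm 1 is $(\varepsilon,\delta)$-DP in Gaussian mode and $(\varepsilon,0)$-DP in pure mode.*

*(b) It aborts with probability at most $1/T$. Also, $\mathbb E|\hat M|\le M+5\sigma$ and $\mathtt{OPT}\cdot\Pr[2|\hat M|<M]\le10\sigma$.*

*(c) Fix $\hat M$ with $2|\hat M|\ge M$. In the ideal run, $Y_t(v)=Y'+\xi$, where, given the history and query $t$,*

$$\mathbb EY'=\frac{q(v)}T,\quad \mathbb EY'^2\le C\frac{hq(v)+h^2}T,\quad \mathbb E\xi=0,\quad \mathbb E\xi^2=s_t,\quad \mathbb E\xi^4=\kappa_t.$$

*The numbers $s_t,\kappa_t$ are determined before query $t$ is chosen, $s_t$ is nondecreasing in $t$, and*

$$\mathbb Es_t\le C\sigma^2/T,\qquad \mathbb E\kappa_t\le C(\sigma^4/T^2+\sigma^2h^2/T).$$

Appendix B.1 proves the lemma.

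### 4.2 The FDP-Ascent Algorithm

The server maintains a fractional solution $y$ and follows estimates of the vector field

$$g(y)=\int_0^1e^{z-1}\nabla F(zy)\,dz.$$

The inequality below is due to [27]. The lemma also shows that one unit query suffices to estimate all of $g(y)$.

**Lemma 4.3.** *For $y\in\mathcal P$ with positive coordinates,*

$$\langle g(y),\mathbf 1_{S^*}-y\rangle\ge\big(1-\tfrac1e\big)\mathtt{OPT}-F(y),\qquad \langle g(y),y\rangle\le\mathtt{OPT}.$$

*Draw $R\sim y$ and independent uniform times $z_v\in[0,1]$. Let $R_{<v}=\{u\in R:z_u<z_v\}$ and*

$$q_x(v)=f_x(R_{<v}\cup\{v\})-f_x(R_{<v}).\tag{3}$$

*This is a unit query, and $\mathbb E[e^{z_v-1}q(v)\mid v\in R]=g_v(y)$.*

**Algorithm Description.** Algorithm 2 divides each answer by the probability that its item was queried. The square-root regularizer controls the noise $\xi$. The logarithmic regularizer controls the noise that grows with the answer.

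> **Algorithm 2: FDP-Ascent**
>
> **Input:** $\eta\in(0,1/3]$ and a mode for Algorithm 1.
>
> 1. Start Algorithm 1 with $T=\lceil m^2/\eta^3\rceil$. Set $L=\ln(1/\eta)$,
> $$b=\frac{\sigma\sqrt{k/m}}L+\frac h\eta,\qquad \Phi(y)=-\sum_v\big(4\sigma\sqrt{y_v}+b\ln y_v\big).$$
> 2. For $t=1,\dots,T$:
>    - Let $y_t$ maximize $\langle\sum_{s<t}\hat g_s,y\rangle-\Phi(y)$ over $\mathcal P$.
>    - Issue the query (3) at $y_t$.
>    - For $v\in R$, clip $Y_t(v)$ to $[-b/4,b/4]$ and multiply by $e^{z_v-1}$ to obtain $Z_{t,v}$. For $v\notin R$, set $Z_{t,v}=0$.
>    - Set $\hat g_{t,v}=Z_{t,v}/y_{t,v}$.
> 3. Choose $t\in[T]$ uniformly and return the swap rounding $\tilde S$ of $y_t$.

**Theoretical Analysis.** Our main upper bound follows from the two lemmas and a regret analysis.

**Theorem 4.4.** *FDP-Ascent is $(\varepsilon,\delta)$-DP in Gaussian mode and $(\varepsilon,0)$-DP in pure mode. For every matroid of rank $k$ and every $D$,*

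$$\mathbb Ef_D(\tilde S)\ge\Big(1-\frac1e-C\eta\Big)\mathtt{OPT}-C\Big(\sigma\sqrt{mk}+\frac{mh_0\ln(1/\eta)}\eta\Big).$$

*In particular:*

1. *Gaussian mode with $\eta=1/(3n)$ has factor $1-\frac1e$ and error $O\big(\sqrt{lmk\ln(1/\delta)}/\varepsilon\big)$.*
2. *For every fixed $\alpha<1-\frac1e$, pure mode with a suitable constant $\eta$ has factor $\alpha$ and error $O\big((\sqrt{lmk}+m\log^2m)/\varepsilon\big)$.*

*The algorithm uses $T+1$ rounds and $O(nkT)$ expected function evaluations.*

Lemma 4.3 and Theorem 4.4 are proved in Appendices B.2 and B.3.

### 4.3 Reducing the Number of Rounds

FDP-Ascent sends one query per round. Under a cardinality constraint, the queries can be batched. Define $G(y)=F(\mathbf 1-e^{-y})$ for $y\in\mathbb R_{\ge0}^V$, and put

$$J=1+\lceil\log_{1+\eta}(m^2/\eta)\rceil,\qquad K=\lceil8\ln(mJ^2/\eta)\rceil,\qquad N=\lceil m^2/\eta^3\rceil.$$

> **Algorithm 3: FDP-Batch**
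>
> 1. Start Algorithm 1 with $T=J^2KN$. Set $y=(\eta k/m)\mathbf 1$ and $\tau_i=2|\hat M|(1+\eta)^{-i}$.
> 2. For phases $i=1,\dots,J$, set $A=V$ and repeat while $A\ne\emptyset$:
>    - Put $w=\mathbf 1-e^{-(1+\eta)y}$. In one round, issue $KN$ independent queries with $R\sim w$ and $q_x(v)=f_x(R)-f_x(R\setminus\{v\})$.
>    - From each query, form $X_v=T\,Y(v)(1-w_v)/w_v$ if $v\in R$, and $X_v=0$ otherwise. Let $\hat g_v$ be the median of $K$ averages of $N$ such values each.
>    - Remove from $A$ every item with $\hat g_v<\tau_i$.
>    - Multiply $y_v$ by $1+\eta$ for all $v\in A$. If $\|y\|_1$ reaches $k$ along this step, stop at that point and go to Step 3.
> 3. Return the swap rounding of $\mathbf 1-e^{-y}$.

**Theorem 4.5.** *FDP-Batch has the privacy guarantees of Theorem 4.4. For a cardinality constraint and fixed $\eta\in(0,1/3]$, it uses $O(\log^2m)$ rounds. It has factor $1-\frac1e-C\eta$ and error*

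$$O\big(\sigma\sqrt{mk}\,\log^{3/2}m+mh_0\log^3m\big).$$

Appendix B.4 gives the proof.

## 5 LOWER BOUND

Our hard instances are maximum coverage instances. A tuple is a set $x\subseteq V$, and $f_x(S)$ indicates whether $S$ meets $x$. A few planted items are popular at every participating client, while each other item is popular within only one group of clients. Finding the planted items requires $\Omega(m)$ information about the data, which privacy rules out unless the data set is large.

**Theorem 5.1.** *For every $\alpha\in(0,1]$ there is a constant $c_\alpha>0$ with the following property. Suppose that $l>1/\alpha$, each client holds $n/l$ tuples, $k\le c_\alpha\min\{m,n\}$, and $\delta\le B^{-3}$, with $B$ as in (1). Then every $(\varepsilon,\delta)$-DP protocol with factor $\alpha$ for maximum coverage under cardinality constraint $k$ has error at least $c_\alpha B$. This holds regardless of the number of rounds, the communication, and the running time.*

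Appendix B.5 gives the proof. The condition on $\delta$ holds, for example, if $\delta\le n^{-3}$ or $\delta\le(\varepsilon/(m\sqrt l))^3$.

**Corollary 5.2.** *Under these conditions, the optimal error at a fixed factor $\alpha<1-\frac1e$ lies between $\Omega(B)$ and $O(B\log^2m)$. It is $\Theta(B)$ if $lk\ln(1/\delta)\le m$ or $lk\ge m\ln^4m$. In the first case, this also holds at $\alpha=1-\frac1e$.*

*Proof.* The empty solution has error at most $n$. If $lk\ln(1/\delta)\le m$, then $\Lambda=\ln(1/\delta)$ and Theorem 4.4(1) applies. Otherwise $\sqrt{lmk\Lambda}=\max\{\sqrt{lmk},m\}$, and Theorem 4.4(2) applies. □

The condition $l>1/\alpha$ cannot be relaxed. Let a uniformly random client run the exponential mechanism [20] over all feasible sets on its own data. The clients' optima sum to at least $\mathtt{OPT}$, so this protocol has factor $1/l$ and error $O(k\log m/\varepsilon)$.

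## 6 CONCLUSION

We have determined the additive error of federated submodular maximization under client-level DP up to a factor $O(\log^2m)$, including its dependence on $\delta$. Three questions remain open: closing this gap, finding the optimal pure-DP error at factor exactly $1-\frac1e$, and matching the $O(nmk)$ running time of FDP-Greedy. Our algorithms use polynomially more function evaluations than that, and we have not tested them experimentally.

## A LIST OF FREQUENT NOTATIONS

| Symbol | Meaning |
|---|---|
| $n,m,l,k$ | Numbers of tuples, items, and clients; rank of the constraint |
| $M,\hat M$ | The value $f_D(V)$ and its private estimate |
| $T$ | Number of unit queries |
| $\sigma,h$ | Noise scale and threshold scale of Algorithm 1 |
| $B,\Lambda$ | Error rate and its dependence on $\delta$, defined in (1) |

## B OMITTED PROOFS

### B.1 Proof of Lemma 4.2

We have $p(1/s)=\frac12$ for $s\le\frac12$. Hence $\chi\ge\frac12(\frac12-p_0)\ge\frac18$ and $0\le\phi\le2$. A change of variables gives

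$$h\int_0^\infty\phi\Big(\frac a{h\omega}\Big)d\omega=a\qquad(a\ge0),\tag{4}$$

and the integrand vanishes for $\omega\ge a/h$. Since $\phi$ is nondecreasing, so are $r(a)$ and $a-r(a)$. Thus $r$ is $1$-Lipschitz and $0\le r(a)\le\min\{a,2h\}$.

**(a)** Step 1 costs $\varepsilon/3$. Replacing a tuple changes $q_j$ by at most $2$ in $\ell_1$-norm. In Gaussian mode, $\rho\le\varepsilon^2/(16\ln(1/\delta))$, so Step 2 is $(2\varepsilon/3,\delta)$-DP.

In pure mode, condition on all draws $\omega$. They are independent of the data and determine whether and when the protocol aborts. The Laplace answers cost at most $\sum_i2\varepsilon/(6i(i+1))=\varepsilon/3$. The function $\ln p$ is $\beta$-Lipschitz, and so is $\ln(1-p)$ because $p\le\frac12$. A query answered with bits therefore costs at most $2\beta/(h\omega)$. By the abort rule, these costs sum to at most $6\beta^2/h\le\varepsilon/3$.

**(b)** A client's counter is a sum of $T$ independent variables in $[0,1]$, each with mean $(\ln T)/T$. Its exponential has mean at most $T^{e-1}\le T^2$. It therefore exceeds $3\beta$ with probability at most $T^2/(lT)^3$, and a union bound over clients gives the first claim.

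Next, $\mathbb E|\hat M-M|\le\sqrt{18l}/\varepsilon\le5\sigma$. The event $2|\hat M|<M$ implies $|\hat M-M|>M/2$. Markov's inequality and $\mathtt{OPT}\le M$ give the last claim.

**(c)** We have $q(v)\le M\le Th$. In Gaussian mode, take $Y'=q(v)/T$ and $\xi\sim\mathcal N(0,32\sigma^2/T)$. All the claims follow directly.

In pure mode, let $\xi_j$ be client $j$'s Laplace noise, or zero if it sends a bit. Let $Y'_j$ be the rest of its message. Put $\xi=\sum_j\xi_j$ and $Y'=\sum_jY'_j$. By (4), $\mathbb EY'_j=q_j(v)/T$. A bit $A$ with mean $p\ge p_0$ satisfies $\mathbb E(A-p_0)^2\le p$, so

$$\mathbb EY_j'^2\le\frac{r(q_j(v))^2}T+\frac{h^2}{\chi^2T}\int_1^T\Big(\chi\,\phi\Big(\frac{q_j(v)}{h\omega}\Big)+p_0\Big)d\omega\le\frac{10hq_j(v)}T+\frac{32h^2}{lT}.$$

By independence across clients,

$$\mathbb EY'^2\le\sum_j\mathbb EY_j'^2+(q(v)/T)^2\le(11hq(v)+32h^2)/T.$$

If client $j$ has given $i-1$ Laplace answers so far, then $\xi_j$ has conditional second and fourth moments $2\lambda^2/T$ and $24\lambda^4/T$, where $\lambda=6i(i+1)/\varepsilon$. These are independent of the query and do not decrease with time. The count $i-1$ is dominated by $\mathrm{Bin}(T,1/T)$, whose moments of any fixed order are bounded. Unconditionally, then, $\mathbb E\xi_j^2\le C/(T\varepsilon^2)$ and $\mathbb E\xi_j^4\le C/(T\varepsilon^4)$.

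The $\xi_j$ are independent and symmetric, so $\mathbb E\xi^4\le\sum_j\mathbb E\xi_j^4+3(\sum_j\mathbb E\xi_j^2)^2$. The stated bounds follow from $h\ge1/\varepsilon$. □

### B.2 Proof of Lemma 4.3

Let $I=\int_0^1e^{z-1}F(zy)\,dz\ge0$. Applying (2) at $zy$ and integrating gives $\langle g(y),\mathbf 1_{S^*}\rangle\ge(1-\frac1e)\mathtt{OPT}-I$. Integration by parts gives $\langle g(y),y\rangle=F(y)-I$. This proves both inequalities.

The gains in (3) telescope to $f_x(R)\le f_x(V)$. Given $v\in R$ and $z_v=z$, the set $R_{<v}$ contains each $u\ne v$ independently with probability $zy_u$. Hence $q(v)$ has conditional mean $\partial_vF(zy)$. □

### B.3 Proof of Theorem 4.4

Privacy follows from Lemma 4.2(a). The evaluation count follows from $\mathbb E|R|\le k$.

For utility, we may assume that $\eta$ is below a small absolute constant, since the claim is otherwise vacuous. By Lemma 4.2(b), we may analyze the ideal run and assume $2|\hat M|\ge M$, at a cost of $\mathtt{OPT}/T+10\sigma$. Fix such an $\hat M$.

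**Step 1: regret.** Let $u=(1-\eta)\mathbf 1_{S^*}+\eta y_1\in\mathcal P$. We claim that

$$\sum_t\langle\hat g_t,u-y_t\rangle\le4\sigma\sqrt{mk}+bmL+2\sum_{t,v}\frac{Z_{t,v}^2}{\sigma\sqrt{y_{t,v}}+b}.\tag{5}$$

Let $\Psi_t$ be the objective that defines $y_t$, for $t\le T+1$, and let $\mathcal B$ be the Bregman divergence of $\Phi$. The barrier keeps every $y_t$ positive. First-order optimality gives $\Psi_t(y_{t+1})\le\Psi_t(y_t)-\mathcal B(y_{t+1},y_t)$. Summing over $t$ and using $\Psi_{T+1}(u)\le\Psi_{T+1}(y_{T+1})$, we get

$$\sum_t\langle\hat g_t,u-y_t\rangle\le\Phi(u)-\Phi(y_1)+\sum_t\big(\langle\hat g_t,y_{t+1}-y_t\rangle-\mathcal B(y_{t+1},y_t)\big).$$

Since $u\ge\eta y_1$ and $\sum_v\sqrt{y_{1,v}}\le\sqrt{mk}$, we have $\Phi(u)-\Phi(y_1)\le4\sigma\sqrt{mk}+bmL$.

Now fix a coordinate that moves from $y$ to $y(1+s)$, and put $a=\sigma\sqrt y+b$. Its contribution to the last sum is $Zs-d(s)$, where $d(0)=d'(0)=0$ and

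$$d''(s)=\sigma\sqrt y\,(1+s)^{-3/2}+b(1+s)^{-2}.$$

On $(-1,1]$ we have $d''\ge a/4$, so the contribution is at most $Zs-as^2/8\le2Z^2/a$. For $s\ge1$ we have $d'(s)\ge a/4\ge|Z|$, so the contribution does not increase. This proves (5).

**Step 2: bias and variance.** Condition on the history before query $t$ and write $g_t=g(y_t)$. Lemma 4.3 gives $\mathbb E[q(v)\mid v\in R]\le e\,g_{t,v}$. Since $b\ge h/\eta$,

$$\mathbb E[Y'^2/b\mid v\in R]\le C(\eta g_{t,v}+h)/T.\tag{6}$$

Without clipping, $\hat g_{t,v}$ would have mean $g_{t,v}/T$. Clipping changes $Y_t(v)$ by at most

$$(|Y'|-b/8)_++(|\xi|-b/8)_+\le C(Y'^2/b+\xi^4/b^3).$$

Consequently,

$$\big|\mathbb E\hat g_{t,v}-g_{t,v}/T\big|\le C\big(\eta g_{t,v}/T+h/T+\kappa_t/b^3\big).\tag{7}$$

We also have $Z_{t,v}^2\le2(Y'^2+\xi^2)$ for $v\in R$. Divide the first term by $b$ and the second by $\sigma\sqrt{y_{t,v}}$. Then (6) and $\langle g_t,y_t\rangle\le\mathtt{OPT}$ give

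$$\sum_v\mathbb E\frac{Z_{t,v}^2}{\sigma\sqrt{y_{t,v}}+b}\le C\Big(\frac{\eta\,\mathtt{OPT}+kh}T+\frac{s_t\sqrt{mk}}\sigma\Big).\tag{8}$$

Finally, the bounds $b\ge\sigma\sqrt{k/m}/L$, $b\ge h/\eta$, and $T\ge mL^3$ imply

$$\frac k{b^3}\sum_t\mathbb E\kappa_t\le C\Big(\frac{k\sigma^4}{Tb^3}+\frac{k\sigma^2h^2}{b^3}\Big)\le C\big(\sigma\sqrt{mk}+mL^2\eta h\big).\tag{9}$$

**Step 3: combining the bounds.** Define

$$U=\frac1T\sum_t\mathbb E\langle g_t,\mathbf 1_{S^*}\rangle,\qquad W=\frac1T\sum_t\mathbb E\langle g_t,y_t\rangle,\qquad E_0=\eta\,\mathtt{OPT}+\sigma\sqrt{mk}+\frac{mLh}\eta.$$

Take expectations in (5) and apply (7)–(9). Using $g_t\ge0$ and $\|u\|_1,\|y_t\|_1\le k$, we obtain $(1-C\eta)U-W\le CE_0$. Since $W\le\mathtt{OPT}$ and $\eta$ is small, it follows that $U-W\le CE_0$. By Lemma 4.3,

$$\frac1T\sum_t\mathbb EF(y_t)\ge\Big(1-\frac1e\Big)\mathtt{OPT}-CE_0.$$

Rounding preserves this bound. It remains to average over $\hat M$. By Lemma 4.2(b) and $L\eta\le1$,

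$$\frac{mL}\eta\,\mathbb E[h-h_0]\le\frac{2L\eta^2}m(m\,\mathtt{OPT}+5\sigma)\le2\eta\,\mathtt{OPT}+10\sigma.$$

This proves the main inequality. Part 1 follows from $\mathtt{OPT}\le n$. Part 2 follows from $m\ln^2(lm)=O(m\ln^2m+\sqrt{lm})$, which one checks separately for $l\le m^2$ and $l>m^2$. □

### B.4 Proof of Theorem 4.5

Submodularity gives $\sum_{v\in R}(f_x(R)-f_x(R\setminus\{v\}))\le f_x(R)$, so the queries are unit queries. An item that survives $J-1$ full steps would have $y_v\ge k$. Each phase thus lasts at most $J$ rounds, and at most $T$ queries are issued. Lemma 4.2(a) gives privacy. As in Appendix B.3, we analyze the ideal run with $2|\hat M|\ge M$.

**Accuracy of the estimates.** By Markov's inequality, $s_T\le C\sigma^2/(\eta T)$ with probability at least $1-\eta$. Once $s_t$ exceeds this bound, we replace each $X_v$ by its conditional mean for the analysis. This changes the expected utility by at most $\eta\,\mathtt{OPT}$.

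Reveal the queries of a round one at a time. Each $X_v$ has conditional mean

$$g_v:=(1-w_v)\partial_vF(w)=\partial_vG((1+\eta)y)$$

and conditional variance at most $CT(hg_v+h^2+\sigma^2/\eta)/w_v$. We have $w_v\ge\eta k/(2m)$. An average of $N$ values therefore has variance at most $C\Gamma(hg_v+h^2+\sigma^2/\eta)$, where $\Gamma=J^2Km/(\eta k)$.

Put $\Delta=C(\Gamma h/\eta+\sigma\sqrt{\Gamma/\eta})$. By Chebyshev's inequality and the AM–GM inequality, each average is within $\eta g_v+\Delta$ of $g_v$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the median fails this bound with probability at most $e^{-K/8}$. Hence, with probability at least $1-\eta$, all estimates satisfy $|\hat g_v-g_v|\le\eta g_v+\Delta$. Assume that they do.

**Progress.** The gradient of $G$ is nonnegative and nonincreasing in every coordinate. Since $G(0)=0$, this gives $G((1+\eta)y)\le(1+\eta)G(y)$.

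Once phase $i$ is complete, every item has been removed from $A$. From then on, $\partial_vG((1+\eta)y)\le(\tau_i+\Delta)/(1-\eta)$ for all $v$. The same holds for $i=0$, because $\tau_0\ge M$. By (2),

$$\mathtt{OPT}-(1+\eta)G(y)\le k(\tau_i+\Delta)/(1-\eta).\tag{10}$$

A step in phase $i+1$ stays below the point at which the gradient was estimated. Along the step, $G$ therefore increases per unit of $\|y\|_1$ at a rate of at least

$$\frac{\tau_{i+1}-\Delta}{1+\eta}\ge\frac{\tau_i}{(1+\eta)^2}-\Delta\ge\frac{(1-3\eta)\mathtt{OPT}-G(y)}k-2\Delta,$$

where the last inequality uses (10). If $\|y\|_1$ reaches $k$, integrating from $\eta k$ to $k$ gives

$$G(y)\ge(1-e^{-(1-\eta)})\big((1-3\eta)\mathtt{OPT}-2k\Delta\big).$$

Otherwise (10) holds with $i=J$, and $k\tau_J\le2\eta|\hat M|/m$. In both cases,

$$G(y)\ge\big(1-\tfrac1e-C\eta\big)\mathtt{OPT}-C\big(k\Delta+\eta|\hat M|/m\big).$$

By the choice of $T$,

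$$k\Delta\le C\big(J^2Kmh_0/\eta^2+\eta|\hat M|/m+\sigma J\sqrt{Kmk}/\eta\big).$$

Take expectations, using $\mathbb E|\hat M|\le m\,\mathtt{OPT}+5\sigma$. The theorem follows because $J,K=O(\log m)$ for fixed $\eta$. □

### B.5 Proof of Theorem 5.1

Auxiliary notation is local to this subsection. For measures with densities $P,Q$, let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use three standard facts:

- $H^2$ is jointly convex.
- $H^2(P,Q)\le\|P-Q\|_1$.
- For probability measures, $H^2(P,Q)\le\mathrm{KL}(P\|Q)$.

The first lemma bounds what a private transcript reveals about the coordinates of one tuple.

**Lemma B.1.** *Let the laws $(P_x)_{x\in\{0,1\}^s}$ be pairwise $(\varepsilon',\delta')$-close, and let $X$ have independent coordinates $X_v\sim\mathrm{Ber}(\theta_v)$. Let $P_{v,b}$ be the mixture of the laws $P_X$ with $X_v$ overwritten by $b$. Then*

$$\sum_v\theta_v(1-\theta_v)H^2(P_{v,0},P_{v,1})\le C\big(\min\{\varepsilon',\varepsilon'^2\}+s\delta'\big).$$

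*Proof.* We may assume $\delta'\le1$. Clip each density $P_x$ pointwise to $[e^{-\varepsilon'}P_{\mathbf 0},e^{\varepsilon'}P_{\mathbf 0}]$. The result $\tilde P_x$ satisfies $\|P_x-\tilde P_x\|_1\le2\delta'$. Clipping thus changes each distance $H$ by at most $2\sqrt{2\delta'}$, and it suffices to bound the sum for $\tilde P$.

Fix a transcript $z$ with $a(z):=\mathbb E\tilde P_X(z)>0$. Let $\mu$ be the law of $X$, and let $\nu(x)=\mu(x)\tilde P_x(z)/a(z)$. Then $|\ln(\nu/\mu)|\le2\varepsilon'$, so

$$\mathrm{KL}(\nu\|\mu)\le\min\{2\varepsilon',(e^{2\varepsilon'}-1)^2\}\le C\min\{\varepsilon',\varepsilon'^2\}.$$

Write $\nu_v,\mu_v$ for the marginals. The integrand of the $v$-th term at $z$ is

$$a(z)\operatorname{Var}_\mu\sqrt{\nu_v/\mu_v}\le a(z)H^2(\nu_v,\mu_v)\le a(z)\,\mathrm{KL}(\nu_v\|\mu_v).$$

Since $\mu$ is a product measure, $\sum_v\mathrm{KL}(\nu_v\|\mu_v)\le\mathrm{KL}(\nu\|\mu)$. Integrate over $z$ and use $\int a\le1+2\delta'$. □

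The second lemma passes from one bit to $t$ bits. The *arcsine law* has density $1/(\pi\sqrt{a(1-a)})$ on $(0,1)$.

**Lemma B.2.** *Let $\psi$ map $\{0,1\}^t$ into a Hilbert space, and let $\partial_i\psi$ be its difference in coordinate $i$. Draw $\theta$ from the arcsine law and then $X\sim\mathrm{Ber}(\theta)^t$. For $b\in\{0,1\}$,*

$$\mathbb E\|\psi(X)-\psi(b\mathbf 1)\|^2\le11t\,\mathbb E\Big[\theta(1-\theta)\sum_i\|\partial_i\psi(X)\|^2\Big].$$

*Proof.* Let $\mathbb E_a$ denote expectation given $\theta=a$, and put $\mathcal E(a)=a(1-a)\sum_i\mathbb E_a\|\partial_i\psi\|^2$. The Efron–Stein inequality gives $\mathbb E_a\|\psi-\mathbb E_a\psi\|^2\le\mathcal E(a)$. By Cauchy–Schwarz,

$$\Big\|\frac d{da}\mathbb E_a\psi\Big\|=\Big\|\sum_i\mathbb E_a\partial_i\psi\Big\|\le\sqrt{\frac{t\,\mathcal E(a)}{a(1-a)}}.$$

Integrating and applying Jensen's inequality gives $\|\mathbb E_a\psi-\psi(b\mathbf 1)\|^2\le\pi^2t\,\mathbb E\mathcal E(\theta)$ for every $a$. Add the variance and the squared bias, and use $1+\pi^2t\le11t$. □

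The third lemma, due to Jayram [18], passes from one client to many. We include its short proof.

**Lemma B.3.** *Suppose that $N$ parties have independent inputs, and that each has a default and an alternative input distribution. Let $P_A$ be the transcript law when exactly the parties in $A$ use the alternative. Then $H^2(P_\emptyset,P_{[N]})\le4\sum_iH^2(P_\emptyset,P_{\{i\}})$.*

*Proof.* The transcript density is a product with one factor per party. For disjoint $A,A'$, this gives $P_AP_{A'}=P_\emptyset P_{A\cup A'}$, and hence $H(P_A,P_{A'})=H(P_\emptyset,P_{A\cup A'})$.

Pad $N$ to a power of two with dummy parties. Let $a_s$ be the average of $H^2(P_\emptyset,P_A)$ over sets of size $s$. Partition the parties at random into $u=N/s$ sets $A_i$ of size $s$. Apply the inequality $\sum_{i<j}\|x_i-x_j\|^2\le u\sum_i\|x_i\|^2$ to $x_i=\sqrt{P_{A_i}}-\sqrt{P_\emptyset}$. Taking expectations gives $a_{2s}\le2a_s/(1-1/u)$. Therefore $a_N\le Na_1/\prod_{i\ge1}(1-2^{-i})\le4Na_1$. □

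We now prove the theorem.

**Step 1: parameters.** Let $d=\lfloor1/\alpha\rfloor+1\le l$, $\zeta=(\alpha d-1)/(6d)$, and $s=\lfloor m/k\rfloor$. We first choose a small constant $c\le\frac12$ depending on $\alpha$, and then choose $c_\alpha$ small enough in terms of $c$ and $\alpha$. Put

$$w_0=\frac{cB}{lk},\qquad \lambda_0=\Big\lceil\frac\Lambda{3\varepsilon}\Big\rceil,\qquad (t,\lambda)=\begin{cases}(1,w_0)&w_0<1,\\ (1,\lfloor w_0\rfloor)&1\le w_0<\lambda_0,\\ (\lfloor w_0/\lambda_0\rfloor,\lambda_0)&w_0\ge\lambda_0.\end{cases}$$

In every case $w_0/2\le t\lambda\le w_0$ and $\lambda\le\lambda_0$. Set $\varepsilon'=2\lambda\varepsilon$ and $\delta'=\lambda e^{\lambda\varepsilon}\delta$. We claim that

$$lt^2\big(\min\{\varepsilon',\varepsilon'^2\}+s\delta'\big)\le Ccs.\tag{11}$$

By (1), $(\varepsilon w_0)^2\le c^2m\Lambda/(lk)$. There are three cases for the first term.

- If $w_0\ge\lambda_0$, then $lt^2\varepsilon'\le2l(\varepsilon w_0)^2/(\varepsilon\lambda_0)\le6c^2m/k$.
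- If $w_0<\lambda_0$ and $\Lambda=1$, then $lt^2\varepsilon'^2\le4c^2m/k$.
- If $w_0<\lambda_0$ and $\Lambda>1$, then $\Lambda\le m/(lk)$, so $lt^2\varepsilon'\le2cm/k$.

For the second term, use $e^{\lambda\varepsilon}\delta\le e\delta^{2/3}$, $t\le B$, and $lt\lambda\le cB$. These give $lt^2\delta'\le ecB^2\delta^{2/3}\le ec$. This proves (11).

**Step 2: the instance.** Form $k$ disjoint *blocks* of $s$ items and $d$ disjoint *groups* of $\lfloor l/d\rfloor$ clients. Leftover items occur in no tuple, and leftover clients hold only empty tuples.

Independently, each item is *planted* with probability $1/(\zeta s)\le\frac12$. Otherwise it receives a uniform *type* $g\in[d]$.

- If $v$ is planted, set $\theta_{jv}=1$ for every grouped client $j$.
- If $v$ has type $g$, draw $\theta_{jv}$ independently from the arcsine law for $j$ in group $g$, and set $\theta_{jv}=0$ for all other $j$.

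Each grouped client $j$ draws $t$ *virtual tuples* per block. Each is a subset of that block and contains $v$ independently with probability $\theta_{jv}$. The client then fills its $n/l$ slots as follows, putting empty tuples in unused slots.

- If $\lambda\ge1$, it stores $\lambda$ copies of each virtual tuple. They fit because $kt\lambda\le cn/l$.
- If $\lambda<1$, it assigns its $k$ virtual tuples to slots, at most $\lceil kl/n\rceil$ per slot. Each slot independently holds at most one of its assigned tuples, each with probability $\lambda$. This is possible because $\lambda\lceil kl/n\rceil\le\max\{\lambda,2c\}\le1$.

The transcript is $(\varepsilon',\delta')$-DP with respect to one virtual tuple. For $\lambda\ge1$, this is group privacy. For $\lambda<1$, condition on the choices in all other slots, and fix an event. Let $a_x$ be its probability when the tuple is stored with value $x$, and let $a_\perp$ be its probability when the tuple is not stored. Then $a_x\le e^\varepsilon\min\{a_{x'},a_\perp\}+\delta$. Writing $p_x=\lambda a_x+(1-\lambda)a_\perp$, we get $p_x-p_{x'}\le\lambda(e^\varepsilon-1)p_{x'}+\lambda\delta$, as required.

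**Step 3: few planted items are found.** Consider virtual tuple $i$ of client $j$ in the block of $v$. Let $P^b_{jiv}$ be the transcript law given $\theta$ and all other virtual tuples, with bit $v$ of this tuple overwritten by $b$. Define

$$I_{jv}=\sum_{i=1}^t\mathbb E\big[\theta_{jv}(1-\theta_{jv})H^2(P^0_{jiv},P^1_{jiv})\big].$$

There are at most $lkt$ virtual tuples. Applying Lemma B.1 to each and using (11) gives

$$t\sum_{j,v}I_{jv}\le Ccks.\tag{12}$$

Fix $v$ and condition on the parameters of all other items. Let $Q_g$ be the transcript law when $v$ has type $g$. Let $Q_g^{j\to b}$ be the same law with all $t$ bits of client $j$ for item $v$ overwritten by $b$. Under these laws, the clients' inputs are independent.

For $j$ in group $g$, condition also on $\theta_{j'v}$ for all $j'\ne j$. Apply Lemma B.2 to the square root of the transcript density, viewed as a function of client $j$'s $t$ bits for $v$. By joint convexity, the left side of that lemma bounds $H^2(Q_g,Q_g^{j\to b})$ on average. Again by joint convexity, each $\|\partial_i\psi\|^2$ is at most the conditional mean of $H^2(P^0_{jiv},P^1_{jiv})$. Type $g$ has probability at least $1/(2d)$, so

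$$\mathbb EH^2(Q_g,Q_g^{j\to b})\le22\,d\,t\,I_{jv}.\tag{13}$$

For $A\subseteq[d]$, let $P_A$ be the transcript law when $v$ lies in every virtual tuple of its block at the groups in $A$, and in no other tuple. Thus $P_{[d]}$ is the law when $v$ is planted. Apply Lemma B.3 to the clients of group $g$, with default $Q_g$. By (13),

$$\mathbb EH^2(Q_g,P_\emptyset)+\mathbb EH^2(Q_g,P_{\{g\}})\le Cdt\sum_{j\in\text{group }g}I_{jv}.$$

The triangle inequality gives a bound of the same form for $\mathbb EH^2(P_\emptyset,P_{\{g\}})$. Now apply Lemma B.3 with the groups as parties, and use the triangle inequality once more. We obtain

$$\mathbb EH^2(Q_1,P_{[d]})\le Cdt\sum_jI_{jv}.\tag{14}$$

Every event satisfies $P(\cdot)\le2Q(\cdot)+2H^2(P,Q)$. Also, $\sum_v\Pr[v\in\tilde S\mid v\text{ has type }1]\le2dk$, since $|\tilde S|\le k$. Let $K$ be the number of planted items in $\tilde S$. By (12) and (14),

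$$\mathbb EK\le\frac{4dk+Cdcks}{\zeta s}\le\zeta k,$$

provided that $c$ is small and $s$ is large. The latter holds because $k\le c_\alpha m$.

**Step 4: the loss in value.** A *cell* is a pair of a block and a group. Its size is the number of slots in that group that hold virtual tuples of that block. Cell sizes are independent of $\theta$. Each has mean

$$\mu=\lfloor l/d\rfloor\,t\lambda\ge\frac{cB}{4dk}$$

and variance at most $\mu$. Since $B/k\ge\min\{n/k,\sqrt{m/k}\}$, a small enough $c_\alpha$ ensures $\mu\ge\zeta^{-2}$.

A block contains a planted item with probability at least $1-e^{-1/\zeta}\ge1-\zeta$. Such an item covers all $d$ cells of its block. Hence $\mathbb E\,\mathtt{OPT}\ge(1-\zeta)dk\mu$.

Any other item touches at most one cell, so $\tilde S$ touches at most $k+dK$ cells. Adding the absolute deviations of all $dk$ cell sizes gives

$$\mathbb Ef_D(\tilde S)\le(k+d\,\mathbb EK)\mu+dk\sqrt\mu\le(1+2d\zeta)k\mu.$$

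The error of the protocol is therefore at least

$$\alpha\,\mathbb E\,\mathtt{OPT}-\mathbb Ef_D(\tilde S)\ge(\alpha d-1-3d\zeta)k\mu\ge\frac{(\alpha d-1)c}{8d}\,B\ge c_\alpha B.\qquad\square$$
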